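# HOW MUCH ORTHOGONALITY MATTERS: NEARLY TIGHT LIMITS FOR ORTHOGONAL RANDOM FEATURES IN RIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal Random Features (ORFs) can make ridge regression models smaller. Choromanski, Downey and Boots (2018) used them to initialize predictive state recurrent networks and observed savings of an order of magnitude. We determine the largest possible saving up to a subpolynomial factor in the input dimension $n$, measuring accuracy by the expected optimal value of the ridge objective. Fix $\delta>0$, let $n$ be large, and let the ridge parameter be at least inverse polynomial in $n$. We prove that $n^{\delta}(m+n^2)$ independent features match $m$ continuous-orthogonal features up to a factor $1+o(1)$. This holds for every radial kernel, dataset and target, even when $m$ is far too small to approximate the kernel matrix. Neither term in $m+n^2$ can be dropped. In particular, for the Gaussian kernel on two close concentric spheres, $2n$ orthogonal features achieve error $o(1)$, while fewer than $n(n+1)/2$ independent features give error $1-o(1)$ with high probability.

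## 1 INTRODUCTION

Random features replace a kernel by an average over $m$ sampled frequencies (Rahimi & Recht, 2007). Orthogonal Random Features draw those frequencies in orthogonal blocks (Yu et al., 2016). Choromanski, Downey and Boots (2018), henceforth CDB, studied their effect on kernel ridge regression (KRR), the subroutine that initializes a Predictive State Recurrent Neural Network (PSRNN). For smooth radial kernels, bounded data, a fixed block length and large dimension, they gave a bound on the failure probability that is strictly smaller than their bound for independent features. Their experiments showed a much larger effect: comparable accuracy with an order of magnitude fewer features.

How large can the saving be? Comparing two upper bounds cannot answer this. Nor can the theory of spectral approximation, which needs $m$ to be at least of the order of the effective dimension of the data. With fewer features, the fitted model may rely on delicate cancellations among them, and an orthogonal block has cancellations that independent vectors lack.

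We show that these cancellations are worth about $n^2$ independent features. Let $n$ be large and the ridge parameter at least inverse polynomial, and measure accuracy by the expected ridge objective.

- **A limit on every instance.** A model with $m$ orthogonal features in blocks of length at most $l$ is matched, up to a factor $1+o(1)$, by one with $n^\delta(m+l^2)$ independent features and the same ridge parameter (Theorem 1). We assume no smoothness of the kernel and no bound on the number or size of the datapoints.
- **An instance that attains it.** For the Gaussian kernel, two full blocks solve a problem that needs $n(n+1)/2$ independent features (Theorem 2).

For full blocks and polynomially large $m\ge 2n$, the largest saving factor is therefore $1+n^2/m$, up to a factor $n^{o(1)}$. It grows linearly with the dimension for a model with a few blocks, and is subpolynomial once the model has $n$ blocks.

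## 2 RELATED WORK

Pointwise variance reduction by ORFs was proved by Yu et al. (2016). Choromanski et al. (2018) extended the analysis to more radial kernels, and Lin et al. (2020) obtained concentration bounds through negative dependence. These works and CDB bound the error of ORFs from above. Petrovic et al. (2026) compute the variance of orthogonal Monte Carlo for a fixed integrand using spherical harmonics. In regression the coefficients are chosen after the frequencies are seen, so such formulas do not determine the error. Reid et al. (2025) observe experimentally that lower pointwise variance need not improve predictions.

Avron et al. (2017) connect spectral approximation to KRR risk, and prove upper and lower bounds for independent features. Sharper descriptions of regression with independent features are available under hypercontractivity and spectral gap conditions (Mei et al., 2022), or under concentration of the eigenfunctions (Defilippis et al., 2024). The closest direct comparisons of orthogonal and independent weights are those of Gerace et al. (2020) and Dhifallah & Lu (2020). They treat Gaussian inputs, with a number of features proportional to $n$. We know of no earlier bound on the saving that holds for arbitrary data and depends only on $m$ and $n$ in our range of ridge parameters.

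Several ideas in our proof are borrowed. Lemma 2 is a matrix analogue of the pinning, or correlation rounding, technique (Montanari, 2008; Raghavendra & Tan, 2012). Lemma 3 uses Grothendieck's identity, and the damping of high spherical harmonics by averaging over an orthogonal complement (compare Klartag & Regev, 2011). Lemma 6 conditions on one group of variables at a time, in the spirit of Kim & Vu (2000). Lemma 7 uses decoupling by a random partition, as in Bourgain & Tzafriri (1987). Our example rests on the fact that a quadratic form has the same sum over every orthonormal basis, the starting point of Gleason (1957).

## 3 RIDGE REGRESSION WITH RANDOM FEATURES

Let $K$ be a positive definite radial basis function (RBF) kernel on $\mathbb R^n$ with $K(x,x)=1$, so that $K(x,y)=\mathbb E_{w\sim\mu}\cos(w^\top(x-y))$ for a rotation-invariant probability measure $\mu$. Frequencies $w_1,\dots,w_m$ define the map
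$$\Phi(x)=m^{-1/2}\big(\cos(w_i^\top x),\ \sin(w_i^\top x)\big)_{i=1}^m .$$
We count each frequency as one feature.

Fix datapoints $x_1,\dots,x_N$, a target $f^*$ with value vector $\mathbf f\in\mathbb R^N$, and $\lambda>0$. Let $\widehat{\mathbf K}$ be the Gram matrix of the vectors $\Phi(x_j)$. The *ridge objective* is
$$\mathcal L_\lambda=\min_\beta\Big\{\frac1N\sum_{j=1}^N\big(f^*(x_j)-\Phi(x_j)^\top\beta\big)^2+\lambda\|\beta\|^2\Big\}=\lambda\,\mathbf f^\top(\widehat{\mathbf K}+\lambda NI)^{-1}\mathbf f. \tag{1}$$
It is the bias term in the risk bound of Avron et al. (2017), on which CDB build.

Suppose the labels carry independent centered noise of variance $\sigma^2$, and let $\hat f_\lambda$ be the ridge estimator. Its empirical risk $\mathcal R(\hat f_\lambda)$ is the mean of $(\hat f_\lambda(x_j)-f^*(x_j))^2$ over $j$ and the noise. This equals the first term in (1) at the minimizer, plus a variance term of at most $\sigma^2\operatorname{rank}(\widehat{\mathbf K})/N$. Hence
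$$\mathcal R(\hat f_\lambda)\le\mathcal L_\lambda+2\sigma^2m/N. \tag{2}$$

## 4 ORTHOGONAL RANDOM FEATURES

In the *independent* construction the frequencies are i.i.d. with law $\mu$. In the *continuous-orthogonal* construction the index set $[m]=\{1,\dots,m\}$ is split into independent blocks of length at most $l\le n$. Within a block, $w_i=R_iu_i$, where the $u_i$ form a uniformly random orthonormal system. The lengths $R_i$ are independent of one another and of the directions, and are distributed as $\|w\|$ for $w\sim\mu$. We say that blocks are *full* if all but possibly the last have length $n$.

All targets can be treated at once through one matrix.

**Definition 1 (mean residual matrix).** For either construction with $m$ features, put
$$\mathbf B_m=\mathbb E\big[\lambda N(\widehat{\mathbf K}+\lambda NI)^{-1}\big],\qquad\text{so that}\qquad \mathbb E\,\mathcal L_\lambda=\mathbf f^\top\mathbf B_m\mathbf f/N .$$
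Superscripts "iid" and "ort" indicate the construction.

## 5 THE LIMITS OF ORTHOGONAL KERNEL RIDGE REGRESSION

### 5.1 A lower bound on every dataset

Our main result bounds the error of the orthogonal model from below by that of a moderately larger independent model.

**Theorem 1 (limit on the saving).** *Fix $C\ge1$ and $0<\delta<1$. There is $n_0=n_0(C,\delta)$ such that the following holds for $n\ge n_0$. Take any RBF kernel, any dataset, any $\lambda\ge n^{-C}$, and $m\ge 1$ continuous-orthogonal features in blocks of length at most $l\le n$. If*
$$M\ge n^\delta(m+l^2),$$
*then*
$$\mathbf B^{\rm iid}_M\preceq(1+n^{-\delta/11})\,\mathbf B^{\rm ort}_m .$$
*Equivalently, $\mathbb E\mathcal L^{\rm iid}_{M,\lambda}\le(1+n^{-\delta/11})\,\mathbb E\mathcal L^{\rm ort}_{m,\lambda}$ for every target.*

When $M\gg1/\lambda$ the independent model is close to exact KRR and the comparison is easy. The content of the theorem is that the required $M$ does not grow with $1/\lambda$ or with the effective dimension.

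The proof, given in Section 8, has three parts. We first spend some independent features on a deterministic matrix regularizer, relative to which further independent features reveal little in any fixed direction. We give this regularizer to the orthogonal model for free. Next, we show that a large class of nonnegative statistics of boundedly many features has orthogonal expectation at most a constant times its independent expectation, up to a negligible error. Finally, we split the orthogonal features into clusters of bounded size that barely interact. Summing the interactions within one block produces the term $l^2$.

The theorem also limits the gain in the risk itself, provided the independent model may use a smaller ridge parameter.

**Corollary 1.** *Take the setting of Theorem 1, fix $D>0$, and put $\lambda'=\lambda n^{-D}$. For $n\ge n_0(C+D,\delta)$,*
$$\mathbb E\mathcal R(\hat f^{\,\rm iid}_{M,\lambda'})\le(1+n^{-\delta/11})\Big(\mathbb E\mathcal R(\hat f^{\,\rm ort}_{m,\lambda})+n^{-D}\frac{\|\mathbf f\|^2}{N}\Big)+\frac{2\sigma^2M}{N}.$$

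*Proof.* The orthogonal minimizer $\beta$ in (1) satisfies $\lambda\|\beta\|^2\le\|\mathbf f\|^2/N$. Using it at parameter $\lambda'$ gives $\mathcal L^{\rm ort}_{m,\lambda'}\le\mathcal R(\hat f^{\,\rm ort}_{m,\lambda})+n^{-D}\|\mathbf f\|^2/N$. Apply Theorem 1 at $\lambda'$, then (2). □

### 5.2 Examples that attain the bound

**Theorem 2 (tightness).** *Let $K(x,y)=e^{-\|x-y\|^2/2}$, use full blocks, and let $n$ be large.*

*(a) There is a dataset on two concentric spheres in the unit ball, with target $-1$ on one sphere and $+1$ on the other, with the following properties.*

- *For $2n\le m\le n^2$ and $\lambda=n^{-70}$, we have $\mathbb E\mathcal L^{\rm ort}_{m,\lambda}=O(1/n)$.*
- *For $M<n(n+1)/2$, with probability $1-O(1/n)$, every linear combination of $M$ independent features and an intercept has mean squared error at least $1-O(1/n)$.*

*(b) For every $m\ge2n$ there are a dataset and a parameter $\lambda\ge1/(2m)$ such that, for each $M\le m/100$, some nonzero target has $\mathbb E\mathcal L^{\rm iid}_{M,\lambda}\ge2\,\mathbb E\mathcal L^{\rm ort}_{m,\lambda}$.*

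Thus, for full blocks, $C\ge70$ and $2n\le m\le n^{C-1}$, the threshold in Theorem 1 cannot be lowered below a constant multiple of $m+n^2$. Repeating all datapoints equally often leaves (1) unchanged and makes the last term in (2) as small as desired. So (a) also separates the expected risks at any noise level.

## 6 DISCUSSION

CDB report that the advantage of ORFs is largest when the ratio of features to input dimension is small, and that it fades as the ratio grows. The factor $1+n^2/m$ has the same shape. Theorem 1 applies to each output coordinate of the first-stage regressions of a PSRNN, when the output features are drawn independently of the input features. We make no claim about the second stage or about later gradient training.

The proof of Theorem 1 uses no property of the sine and cosine beyond boundedness. It also applies when the directions in a block are a uniformly random rotation of a fixed configuration whose inner products are at most $n^{-1/2}$ in absolute value. This includes regular simplex configurations with independent lengths.

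Because of the factor $n^\delta$, the theorem does not exclude constant-factor savings at large $m$, and it gives no numerical bound in small dimension. It does not cover Hadamard-based features or superpolynomially small $\lambda$. The example in Theorem 2(a) uses a very thin shell and a very small ridge parameter, whose exponents we have not optimized.

## 7 CONCLUSIONS

Orthogonality can reduce the number of features in ridge regression by a factor of order $n$. In high dimension and with at least inverse polynomial regularization, $n^{o(1)}(m+n^2)$ independent features always recover the expected ridge objective of $m$ continuous-orthogonal ones, up to a factor $1+o(1)$. Whether $O(m+n^2)$ features suffice remains open.

## REFERENCES

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017.

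J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57, 1987.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

K. Choromanski, C. Downey, and B. Boots (CDB). Initialization matters: Orthogonal predictive state recurrent neural networks. In *ICLR*, 2018.

K. Choromanski, M. Rowland, T. Sarlós, V. Sindhwani, R. Turner, and A. Weller. The geometry of random features. In *AISTATS*, 2018.

L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

O. Dhifallah and Y. M. Lu. A precise performance analysis of learning with random features. arXiv:2008.11904, 2020.

F. Gerace, B. Loureiro, F. Krzakala, M. Mézard, and L. Zdeborová. Generalisation error in learning with random features and the hidden manifold model. In *ICML*, 2020.

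A. Gleason. Measures on the closed subspaces of a Hilbert space. *J. Math. Mech.*, 6, 1957.

J. H. Kim and V. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20, 2000.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

H. Lin, H. Chen, T. Zhang, C. Laroche, and K. Choromanski. Demystifying orthogonal Monte Carlo and beyond. In *NeurIPS*, 2020.

L. Mackey, M. Jordan, R. Chen, B. Farrell, and J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 42, 2014.

S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 59, 2022.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

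V. Petrovic, R. Bardenet, and A. Desolneux. Repulsive Monte Carlo on the sphere for the sliced Wasserstein distance. *TMLR*, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

I. Reid, S. Markou, K. Choromanski, R. Turner, and A. Weller. Variance-reducing couplings for random features. In *ICLR*, 2025.

F. Yu, A. Suresh, K. Choromanski, D. Holtmann-Rice, and S. Kumar. Orthogonal random features. In *NIPS*, 2016.

# APPENDIX

## 8 PROOF OF THEOREM 1

Throughout, $n$ is large. Implied constants may depend on $C$, $\delta$ and fixed parameters such as moment orders, but never on the kernel or the data. The norm $\|\cdot\|$ of a matrix is its operator norm.

Let $Z_0(w)$ be the $N\times2$ matrix with rows $N^{-1/2}(\cos w^\top x_j,\ \sin w^\top x_j)$, and let $F(w)=Z_0(w)Z_0(w)^\top$. Then $\|F(w)\|\le1$ and
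$$\mathbf B_m=\mathbb E\Big(I+\frac1{\lambda m}\sum_{i=1}^mF(w_i)\Big)^{-1}.$$

### 8.1 A regularizer built from independent features

**Lemma 1.**

*(i) Let $X\succ0$ and $Y\succeq0$ be independent, and let $A\succ0$ be deterministic. If $\mathbb EX^{-1}\preceq A^{-1}$, then $\mathbb E(X+Y)^{-1}\preceq\mathbb E(A+Y)^{-1}$.*

*(ii) Every bounded random $X\succeq0$ satisfies $\mathbb E(I+X)^{-1}\succeq(I+\mathbb EX)^{-1}$. If $X$ is a sum of independent positive semidefinite matrices of norm at most $\zeta$, then also $\mathbb E(I+X)^{-1}\preceq(1+\zeta)(I+\mathbb EX)^{-1}$.*

*(iii) The matrix $\mathbf B^{\rm iid}_M$ is nonincreasing in $M$.*

*Proof.* For (i), write
$$v^\top(X+Y)^{-1}v=\min_\beta\big\{(v-Y^{1/2}\beta)^\top X^{-1}(v-Y^{1/2}\beta)+\|\beta\|^2\big\}.$$
This is concave and increasing in $X^{-1}$, so Jensen's inequality applies.

The first claim in (ii) is operator convexity of the inverse. For the second, put $S=I+\mathbb EX$ and $\Delta=X-\mathbb EX$. Then
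$$(I+X)^{-1}=S^{-1}-S^{-1}\Delta S^{-1}+S^{-1}\Delta(I+X)^{-1}\Delta S^{-1},$$
and $\mathbb E[\Delta(I+X)^{-1}\Delta]\preceq\mathbb E\Delta^2\preceq\zeta\,\mathbb EX\preceq\zeta S$.

For (iii), write an average of $M+1$ terms as the average of its leave-one-out averages and use operator convexity. □

If $m>n^C$, then $1/(\lambda M)\le n^{-\delta}$ and Theorem 1 follows from (ii). From now on $m\le n^C$.

**Lemma 2.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. with $0\preceq Y\preceq\Lambda I$, and let $k\ge1+\log_2(1+\Lambda)$ be an integer. There is a deterministic $A\succeq I$ such that*
$$\mathbb E(I+Y_1+\dots+Y_k)^{-1}\preceq A^{-1},\qquad \mathbb E(A+Y)^{-1}\succeq\tfrac12A^{-1}.$$

*Proof.* Put $\Psi(X)=(\mathbb E(X+Y)^{-1})^{-1}$. Completing the square gives
$$v^\top\Psi(X)v=\min\{\mathbb E\,\xi^\top(X+Y)\xi:\ \mathbb E\xi=v\},$$
where $\xi$ ranges over random vectors. Hence $\Psi$ is increasing and concave, and $X\preceq\Psi(X)\preceq X+\mathbb EY$.

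The iterates of $X\mapsto(I+\Psi(X))/2$ started at $I$ increase and stay below $I+\mathbb EY$. Their limit $A$ satisfies $\Psi(A)=2A-I\preceq2A$. This is the second claim.

Let $A_s=I+s(A-I)$. For $s\in[0,1]$, concavity gives
$$\Psi(A_s)\succeq(1-s)I+s(2A-I)=A_{2s}.$$
Since $(I+Y)^{-1}\preceq I-Y/(1+\Lambda)$, we also have $\Psi(I)\succeq I+\mathbb EY/(1+\Lambda)\succeq A_{1/(1+\Lambda)}$. Therefore the $k$-th iterate satisfies $\Psi^k(I)\succeq A$. By induction, Lemma 1(i) gives $\mathbb E(I+Y_1+\dots+Y_k)^{-1}\preceq\Psi^k(I)^{-1}$. □

Set
$$\gamma=n^{-\delta/2},\qquad\eta=\sqrt\gamma,\qquad m_1=\Big\lceil\frac{m+l^2}{\gamma}\Big\rceil,\qquad\omega=\lceil n^{\delta/10}\rceil,$$
$$k=1+\lceil\log_2(1+m_1/\lambda)\rceil=O(\log n),\qquad t=\frac m{\omega km_1}\le\gamma .$$
We will repeatedly use
$$m/m_1\le\eta^2,\qquad l^2/m_1\le\gamma. \tag{3}$$

Let $G(w)=tF(w)/(\lambda m)$. Apply Lemma 2 with $\Lambda=m_1/\lambda$, taking $Y$ to be a sum of $m_1$ independent copies of $G(w)$. With the resulting $A$, put
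$$Z(w)=\sqrt{t/(\lambda m)}\;A^{-1/2}Z_0(w),$$
so that $\|Z(w)\|^2\le n^C$. For an index set $T$, let $Z_T=[Z(w_i)]_{i\in T}$ and
$$P_T=I-(I+Z_TZ_T^\top)^{-1}=Z_T(I+Z_T^\top Z_T)^{-1}Z_T^\top .$$
Then $0\preceq P_T\preceq I$, the rank of $P_T$ is at most $2|T|$, and $P_T$ increases with $T$. Lemma 2 gives
$$\mathbb E_{\rm iid}P_{[m_1]}\preceq\tfrac12I. \tag{4}$$

The core of the proof is the following consequence of (4).

**Proposition 1.** *The matrix $H_1=\mathbb EP_{\{1\}}$ has norm $O(1/m_1)$, and*
$$\mathbb E_{\rm ort}P_{[m]}\preceq(1+n^{-\delta/10})\,mH_1+O(\eta m/m_1)\,I .$$

### 8.2 Proposition 1 implies Theorem 1

Put $J=(m/t)H_1=\omega km_1H_1$ and $M_0=\omega^2km_1$. For large $n$ we have $M_0\le n^\delta(m+l^2)$. By Lemma 1(iii) it suffices to treat $M=M_0$, for which $F(w)/(\lambda M_0)=G(w)/\omega$.

*The independent model.* The identity plus the contribution of the first $\omega km_1$ features is an average of $\omega$ copies of $I+Y_1+\dots+Y_k$. By operator convexity and Lemma 2, its expected inverse is at most $A^{-1}$. Lemma 1(i) lets us replace this part by $A$.

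After conjugation by $A^{-1/2}$, each remaining feature contributes $Z(w_i)Z(w_i)^\top/\omega\succeq P_{\{i\}}/\omega$. The matrices $P_{\{i\}}/\omega$ have norm at most $1/\omega$ and total mean $(1-1/\omega)J$. Lemma 1(ii) yields
$$A^{1/2}\mathbf B^{\rm iid}_{M_0}A^{1/2}\preceq\frac{1+1/\omega}{1-1/\omega}(I+J)^{-1}. \tag{5}$$

*The orthogonal model.* For $g\ge0$ and $p=g/(1+g)$,
$$\frac1{1+p/t}\le\frac{t(1+g)}{t+g}\le\frac1{1+g/t}+t .$$
Use $A\succeq I$, apply this inequality to $Z_{[m]}Z_{[m]}^\top$, and then use Lemma 1(ii):
$$A^{1/2}\mathbf B^{\rm ort}_mA^{1/2}\succeq\mathbb E_{\rm ort}(I+Z_{[m]}Z_{[m]}^\top/t)^{-1}\succeq(I+\mathbb E_{\rm ort}P_{[m]}/t)^{-1}-tI .$$
By Proposition 1, $\mathbb E_{\rm ort}P_{[m]}/t\preceq(1+n^{-\delta/10})J+O(\eta\omega k)I$, where $\eta\omega k=o(n^{-\delta/10})$. Also $t\|I+J\|=O(\gamma)$. Hence
$$A^{1/2}\mathbf B^{\rm ort}_mA^{1/2}\succeq\big(1-O(n^{-\delta/10})\big)(I+J)^{-1}.$$
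Together with (5), this proves Theorem 1. It remains to prove Proposition 1.

### 8.3 Comparing boundedly many frequencies

Call a function $\varphi$ of a fixed number $q$ of frequencies *tame* if
$$\varphi(w_1,\dots,w_q)=\int\prod_{i=1}^qf_i(w_i,a)\,d\tau(a),$$
where the $f_i$ are measurable, $|f_i|\le1$, and $\tau$ is a signed measure of total variation $n^{O(1)}$. Sums and products of boundedly many tame functions are tame.

Let $g$ be a standard Gaussian vector. For unit vectors $z,z'$, Grothendieck's identity reads
$$\langle z,z'\rangle=\sin\Big(\frac\pi2\,\mathbb E_g\operatorname{sgn}\langle g,z\rangle\operatorname{sgn}\langle g,z'\rangle\Big).$$
Expanding the sine gives a representation of total variation at most $\sinh(\pi/2)$. So the inner product of two polynomially bounded vectors, each depending on at most one frequency, is tame. Next,
$$\det(I+Z_T^\top Z_T)^{-1/2}=\mathbb E_g\prod_{i\in T}e^{-\|Z(w_i)^\top g\|^2/2}$$
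is tame. By Cramer's rule, so are the entries of $(I+Z_T^\top Z_T)^{-1}$ when $|T|$ is bounded. Consequently, for deterministic $y,V$ of norm at most one and sets $T,T'$ of bounded size,
$$y^\top P_Ty\quad\text{and}\quad\operatorname{tr}(P_TVP_{T'}V)\quad\text{are tame.} \tag{6}$$

**Lemma 3.** *Let $\varphi\ge0$ be a tame function of $q$ distinct frequencies. For every fixed $D$,*
$$\mathbb E_{\rm ort}\varphi\le O(1)\,\mathbb E_{\rm iid}\varphi+n^{-D}.$$
*The constant depends only on $q$, $D$ and the exponent in the bound on $\tau$.*

*Proof.* Freezing some variables preserves tameness. We may therefore replace one block at a time, and assume that all $q$ frequencies lie in one block.

Let $v_1,\dots,v_q$ be unit vectors with inner products $c=(c_{ij})_{i<j}$. Put $u_i=Ov_i$, where $O$ is a Haar orthogonal matrix, and define
$$h(c)=\mathbb E\,\varphi(R_1u_1,\dots,R_qu_q)\ge0 .$$
Then $\mathbb E_{\rm ort}\varphi=h(0)$. Also $\mathbb E_{\rm iid}\varphi=\mathbb Eh(\mathbf c)$, where $\mathbf c$ lists the inner products of independent uniform unit vectors. Let $\mathcal C$ be the box $\{c:\ |c_{ij}|\le n^{-1/2}\}$.

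*Step 1: for each fixed $D'$, the function $h$ is within $n^{-D'}$ of a polynomial of bounded degree on $\mathcal C$.* Since $D'$ is arbitrary and $\tau$ has polynomial variation, it suffices to treat a single product. After integrating out the lengths, this is $\mathbb E\prod_if_i(u_i)$ with $|f_i|\le1$.

Let $\Pi_d$ be the projection onto spherical harmonics of degree less than $d$. Its range has dimension at most $n^d$, so $\|\Pi_df_i\|_\infty\le n^{d/2}$. We claim that, for fixed $d$ and $f=f_i-\Pi_df_i$,
$$\big\|\mathbb E[f(u_i)\mid u_j,\ j\ne i]\big\|_2=O(n^{-d/4}). \tag{7}$$

Let $u'$ be a conditionally independent copy of $u_i$ given the other directions. The pair $(u_i,u')$ has a rotation-invariant law. By the Funk–Hecke formula, the square of the left side of (7) is
$$\mathbb Ef(u_i)f(u')=\sum_{j\ge d}\|f^{(j)}\|_2^2\;\mathbb E\,p_j(\langle u_i,u'\rangle).$$
Here $f^{(j)}$ is the component of degree $j$, and $p_j$ is the Gegenbauer polynomial normalized by $p_j(1)=1$. Laplace's formula states that
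$$p_j(x)=\mathbb E\big(x+\mathrm i\sqrt{1-x^2}\,s\big)^j,$$
where $s$ is one coordinate of a uniform point on $S^{n-2}$. The complex number has modulus at most one, so $|p_j(x)|\le\mathbb E(x^2+s^2)^{d/2}$ for all $j\ge d$.

For $c\in\mathcal C$, the projection of $u_i$ onto the span of the other directions has squared length $a=O(1/n)$. Thus $\langle u_i,u'\rangle=a+(1-a)s'$, where $s'$ is one coordinate of a uniform point on $S^{n-q}$. The $d$-th absolute moments of $s$ and $s'$ are $O(n^{-d/2})$, which proves (7).

Now replace $f_i$ by $\Pi_{d_i}f_i$ for $i=1,\dots,q$ in turn. By (7), the $i$-th replacement changes the expectation by
$$O\big(n^{-d_i/4+(d_1+\dots+d_{i-1})/2}\big).$$
Successively chosen constants $d_i$ make the total error smaller than any prescribed power of $n$. The resulting expectation is a polynomial of bounded degree in $v_1,\dots,v_q$, invariant under the orthogonal group. By the first fundamental theorem of invariant theory, it is a polynomial of bounded degree in their inner products.

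*Step 2: comparison on the box.* The vector $\sqrt n\,\mathbf c$ converges in law to a standard Gaussian vector. Polynomials of a fixed degree with supremum norm one on the cube $[-1,1]^{\binom q2}$ form a compact set. Therefore, for large $n$, all polynomials $p$ of that degree satisfy
$$\sup_{\mathcal C}|p|\le O(1)\,\mathbb E\big[|p(\mathbf c)|\,1_{\mathbf c\in\mathcal C}\big].$$
Apply this to the polynomial of Step 1 and use $h\ge0$. We obtain $\sup_{\mathcal C}h\le O(1)\,\mathbb Eh(\mathbf c)+O(n^{-D'})$. Take $D'>D$. □

Below, Lemma 3 is applied to sums with polynomially many terms. We always take $D$ large enough that its additive errors are absorbed in the stated bounds.

### 8.4 Clusters

Define $W(T)=1$ for a singleton $T$, and otherwise
$$W(T)=\sum_{\{T_1,T_2\}}W(T_1)W(T_2)\operatorname{tr}(P_{T_1}P_{T_2}),$$
summing over partitions of $T$ into two nonempty parts. For bounded $|T|$, this function is nonnegative and tame. Put $H_q=\mathbb E_{\rm iid}[W(T)P_T]$ for $|T|=q$.

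**Lemma 4.** *For fixed $q=|T|$, we have $\|H_q\|=O(m_1^{-q})$ and $\mathbb E_{\rm iid}W(T)=O(m_1^{1-q})$.*

*Proof.* We prove the first bound by induction on $q$. Assume it for all smaller sizes.

Suppose $|T|\le q$, at least one frequency in $T$ is frozen arbitrarily, and the other $j$ frequencies are independent samples. We claim that
$$\mathbb EW(T)=O(m_1^{-j}). \tag{8}$$
Induct on $|T|$ and consider one partition. If both parts contain a frozen frequency, bound the trace by $2q$ and use independence. If $T_2$ contains none, integrate over it first. This replaces $W(T_2)\operatorname{tr}(P_{T_1}P_{T_2})$ by $\operatorname{tr}(P_{T_1}H_{|T_2|})=O(m_1^{-|T_2|})$. Both cases give (8).

Let $y$ be a top unit eigenvector of $H_q$, and put $\rho=\binom{m_1}q\|H_q\|$. Take $m_1$ independent frequencies. For each $q$-set $T\subseteq[m_1]$, let $\beta_T=(I+Z_T^\top Z_T)^{-1}Z_T^\top y$, padded with zeros, and let $z_T=(P_Ty,\beta_T)$. Then $Z_{[m_1]}\beta_T=P_Ty$ and $\|z_T\|^2=y^\top P_Ty$.

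Expand $\mathbb E\|\sum_TW(T)z_T\|^2$. Each disjoint pair contributes $\|H_qy\|^2$, for a total of at most $\rho^2$. The overlapping pairs contribute at most
$$\mathbb E\sum_TW(T)\|z_T\|^2\sum_{T':\,T'\cap T\ne\emptyset}W(T')\le c_q\rho$$
for a constant $c_q>0$. Here we conditioned on the frequencies in $T$ and used (8), since there are $O(m_1^j)$ sets $T'$ with $j$ indices outside $T$.

Now substitute $\beta=a\sum_TW(T)\beta_T$ into
$$y^\top P_{[m_1]}y=\max_\beta\big\{2y^\top Z_{[m_1]}\beta-\|Z_{[m_1]}\beta\|^2-\|\beta\|^2\big\}.$$
Taking expectations and using (4) gives $\frac12\ge2a\rho-a^2(\rho^2+c_q\rho)$. With $a=1/(\rho+c_q)$ this gives $\rho\le c_q$, completing the induction.

For $q\geq 2$ we have $\mathbb E_{\rm iid}W(T)=\sum_{\{T_1,T_2\}}\operatorname{tr}(H_{|T_1|}H_{|T_2|})$. Since $\operatorname{tr}H_{|T_1|}\le2q\,\mathbb E_{\rm iid}W(T_1)$, the second bound follows by induction. □

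From now on $w_1,\dots,w_m$ is the orthogonal sample. Call $T\subseteq[m]$ *linked* if it is a singleton, or a disjoint union of linked sets $T_1,T_2$ with $\operatorname{tr}(P_{T_1}P_{T_2})\ge\eta$. This property depends only on the frequencies in $T$. A linked set satisfies
$$\widetilde W(T):=\eta^{1-|T|}W(T)\ge1 .$$
By (3), (6) and Lemmas 3 and 4, for each fixed $q$,
$$\mathbb E\sum_{|T|=q}\widetilde W(T)=O(m\eta^{q-1}),\qquad\Big\|\mathbb E\sum_{|T|=q}\widetilde W(T)P_T\Big\|=O\Big(\frac m{m_1}\eta^{q-1}\Big). \tag{9}$$

Start with the partition of $[m]$ into singletons, and merge two parts $T,T'$ whenever $\operatorname{tr}(P_TP_{T'})\ge\eta$. Call the final parts *clusters*. They are linked, and distinct clusters satisfy
$$\operatorname{tr}(P_\alpha P_{\alpha'})<\eta. \tag{10}$$
Every linked set lies in one cluster. Indeed, by induction each of its two parts does, and monotonicity of $P_T$ together with (10) forces the two clusters to coincide.

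A linked set of size greater than $Q$ contains a linked set with size in $(Q,2Q]$. So (9) gives, for every $D$, a constant $Q(D)$ such that
$$\mathbb P[\text{some cluster has more than }Q(D)\text{ elements}]\le n^{-D}. \tag{11}$$
Fix $Q=Q(4)$. Call a set *small* if it has at most $Q$ elements, and let $\mathcal E$ be the event that all clusters are small.

### 8.5 Clusters barely interact

For a nonnegative random variable $X$, write $X\prec a$ if, for all fixed $\varepsilon,D>0$, we have $\mathbb P[X>n^\varepsilon a]\le n^{-D}$ for large $n$. These statements will be uniform in all deterministic parameters, and they survive maxima over polynomially many variables. When $X$ and $1/a$ are polynomially bounded, $X\prec a$ is equivalent to $\mathbb EX^p\le n^{O(1)}a^p$ for every fixed $p$ and large $n$, with an exponent independent of $p$.

We first treat sets that meet a common block. This is the only place where $l^2\ll m_1$ is used.

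**Lemma 5.** *Fix a block $b$, a deterministic matrix $0\preceq V\preceq I$, and $\theta\ge0$. Put $x(T,T')=\operatorname{tr}(P_TVP_{T'}V)\geq 0$. Consider families of pairwise disjoint small linked sets that meet $b$ and satisfy $x(T,T')\le\theta$ for distinct members. Let $\Omega$ be the maximum of $\sum_{T\ne T'}x(T,T')$ over these families. Then $\Omega\prec\theta+\gamma$.*

*Proof.* Expand $\Omega^p$ using a maximizing family. Each term defines a multigraph with $p$ edges and no isolated vertices, whose vertices are disjoint sets. There are $O(1)$ types of multigraph.

For each type, choose a spanning forest, say with $e$ edges. Bound the other factors by $\theta^{p-e}$, and insert a factor $\widetilde W(T)\ge1$ for each vertex. Then extend the sum to all choices of disjoint small sets meeting $b$. The summands are nonnegative and tame, so Lemma 3 reduces us to independent frequencies.

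There are at most $lm^{q-1}$ sets of size $q$ meeting $b$. By Lemma 4 and (3), integrating and summing over a leaf of size $q$ attached to $T$ costs at most
$$lm^{q-1}\eta^{1-q}\operatorname{tr}(P_TVH_qV)=O(l/m_1).$$
The last vertex of each tree costs $O(lm^{q-1}\eta^{1-q}m_1^{1-q})=O(l)$. Every tree has an edge, so there are at most $e$ trees. The forest therefore contributes $O((l^2/m_1)^e)=O(\gamma^e)$. Thus $\mathbb E\Omega^p=O((\theta+\gamma)^p)$, and Markov's inequality finishes the proof. □

The next lemma uses independence between blocks. Let $\|X\|_{(p)}=(\mathbb E\operatorname{tr}X^p)^{1/p}$ for $X\succeq0$. The matrix Rosenthal inequality (Mackey et al., 2014, Corollary 7.4) implies that, for independent $X_i\succeq0$ and $p\ge3$,
$$\Big\|\sum_iX_i\Big\|_{(p)}\le2\Big\|\sum_i\mathbb EX_i\Big\|_{(p)}+4p\Big(\sum_i\|X_i\|_{(p)}^p\Big)^{1/p}. \tag{12}$$

**Lemma 6.** *Fix a union $S$ of blocks, a deterministic matrix $0\preceq V\preceq I$, and $\theta\in[\eta,2Q]$. Let $U$ be the sum of $V^{1/2}P_TV^{1/2}$ over all small linked $T\subseteq S$ with $\operatorname{tr}(VP_T)\le\theta$. Then $\|U\|\prec\theta$.*

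*Proof.* Write $U=\sum_TX_T$, summing over all small $T\subseteq S$ and including the two conditions as indicators in $X_T$. Then $X_T$ depends only on the frequencies in $T$, and $\operatorname{tr}X_T\le\theta$. Let $U_b$ be the part of the sum in which $T$ meets block $b$.

We first show that $\|U_b\|\prec\theta$. For any family of sets, comparison with the block Gram matrix $[X_T^{1/2}X_{T'}^{1/2}]$ gives
$$\Big\|\sum_TX_T\Big\|\le\theta+\Big(\sum_{T\ne T'}\operatorname{tr}(X_TX_{T'})\Big)^{1/2}.$$
For nonzero terms, $\operatorname{tr}(X_TX_{T'})=x(T,T')\le\theta^2$. By Lemma 5, the maximum of the right side over disjoint families meeting $b$ is $\prec\theta+\sqrt{\theta^2+\gamma}=O(\theta)$.

By (11), outside an event of probability $n^{-D}$ all linked sets can be split into $2^{Q(D)}$ disjoint families, each taking at most one subset from each cluster. The constant $2^{Q(D)}$ is absorbed by $n^\varepsilon$. Hence $\|U_b\|\prec\theta$.

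Now color the blocks independently and uniformly with $Q$ colors. Let $U'$ retain the terms whose blocks all have different colors. Each term is retained with probability at least $Q^{-Q}$, so $U\preceq Q^Q\,\mathbb E_{\rm color}U'$.

Fix a coloring, and condition on all blocks except those of the first color. Then $U'$ is a constant positive semidefinite matrix plus a sum of independent ones, each bounded above by the corresponding $U_b$. Write $\mathbb E_1$ for integration over the first color. Applying (12) conditionally gives
$$\|U'\|_{(p)}\le3\|\mathbb E_1U'\|_{(p)}+4p\Big(\sum_b\|U_b\|_{(p)}^p\Big)^{1/p}.$$
Repeat this with $\mathbb E_1U'$ and the second color, and so on. Conditional expectation does not increase $\|U_b\|_{(p)}$. After $Q$ steps, and averaging over colorings,
$$\|U\|_{(p)}\le O(1)\Big[\|\mathbb EU\|_{(p)}+\Big(\sum_b\|U_b\|_{(p)}^p\Big)^{1/p}\Big].$$

By (9), $\|\mathbb EU\|=O(\gamma)\le\theta$. The number of blocks and $\operatorname{tr}U$ are bounded by a power of $n$ that does not depend on $p$. Using $\operatorname{tr}X^p\le\|X\|^{p-1}\operatorname{tr}X$, we get $\mathbb E\|U\|^p\le n^{O(1)}\theta^p$. □

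For a cluster $\alpha$, put $\Xi_\alpha=Z_\alpha(I+Z_\alpha^\top Z_\alpha)^{-1/2}$, so that $P_\alpha=\Xi_\alpha\Xi_\alpha^\top$. Let $\Gamma$ be the matrix indexed by clusters with entries $\Gamma_{\alpha\alpha'}=\Xi_\alpha^\top\Xi_{\alpha'}$ for $\alpha\ne\alpha'$ and $\Gamma_{\alpha\alpha}=0$. For distinct clusters, $\|\Gamma_{\alpha\alpha'}\|_F^2=\operatorname{tr}(P_\alpha P_{\alpha'})<\eta$.

**Lemma 7.** $1_{\mathcal E}\|\Gamma\|\prec\sqrt\eta$.

*Proof.* All statements about clusters below are made on $\mathcal E$. Write $\Gamma=\Gamma^{\rm near}+\Gamma^{\rm far}$, where $\Gamma^{\rm near}$ retains the pairs of clusters that meet a common block.

*Near pairs.* Let $\Omega_b$ be the variable of Lemma 5 for block $b$, with $V=I$ and $\theta=\eta$. For a unit vector $v=(v_\alpha)$, the Cauchy–Schwarz inequality gives
$$|v^\top\Gamma^{\rm near}v|\le\sum_b\sqrt{\Omega_b}\sum_{\alpha\text{ meets }b}\|v_\alpha\|^2\le Q\max_b\sqrt{\Omega_b}.$$
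Hence $\|\Gamma^{\rm near}\|\prec\sqrt\eta$.

*Far pairs.* Fix a red/blue coloring of the blocks. Call a set red if all its blocks are red, and likewise for blue. Let $\Gamma^{RB}$ retain the entries of $\Gamma$ with a red row cluster and a blue column cluster. Let $U_R$ be the sum of $P_T$ over small red linked sets. It depends only on the red frequencies. We apply Lemma 6 three times.

1. Taking $V=I$ and $\theta=2Q$ gives $\|U_R\|\prec1$.

2. Condition on the blue frequencies. For each small blue set $T'$, apply the lemma to the red blocks with $V=P_{T'}$ and $\theta=\eta$, and take a union bound over $T'$. If $T'$ is a cluster, every red linked set lies in a different cluster, so it satisfies the trace condition by (10). The sum in the lemma then equals $P_{T'}^{1/2}U_RP_{T'}^{1/2}$, which has rank at most $2Q$. Hence
$$\max_{\alpha\text{ blue cluster}}\operatorname{tr}(U_RP_\alpha)\prec\eta .$$

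3. Condition on the red frequencies. Apply the lemma to the blue blocks with $V=U_R/(1+\|U_R\|)$ and $\theta=n^\varepsilon\eta$, for arbitrarily small $\varepsilon>0$. By item 2, every blue cluster is included in the sum, except with probability smaller than any power of $n$. Together with item 1, this gives
$$\Big\|\sum_{\alpha\text{ blue cluster}}U_R^{1/2}P_\alpha U_R^{1/2}\Big\|\prec\eta .$$

The sum of $P_\alpha$ over red clusters is at most $U_R$. So the last norm is at least $\|\Gamma^{RB}\|^2$, and $\|\Gamma^{RB}\|\prec\sqrt\eta$ uniformly in the coloring.

Now choose the coloring uniformly at random. Let $\Delta$ be the diagonal matrix equal to $2^{j}$ on a cluster that meets $j$ blocks. Then
$$\Gamma^{\rm far}=\mathbb E_{\rm color}[\Delta\Gamma^{RB}\Delta],\qquad\text{so}\qquad\|\Gamma^{\rm far}\|\le4^Q\,\mathbb E_{\rm color}\|\Gamma^{RB}\|.$$
Jensen's inequality and the moment form of $\prec$ give $\|\Gamma^{\rm far}\|\prec\sqrt\eta$. □

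### 8.6 Proof of Proposition 1

The bound on $H_1$ is part of Lemma 4. Let $\Xi=[\Xi_\alpha]$. Normalizing the diagonal blocks of $I+Z_{[m]}^\top Z_{[m]}$, grouped by cluster, gives
$$P_{[m]}=\Xi(I+\Gamma)^{-1}\Xi^\top .$$
Since $\sqrt\eta=n^{-\delta/8}$, Lemma 7 and (11) show that, with probability at least $1-2n^{-4}$, the event $\mathcal E$ holds and $\|\Gamma\|\le n^{-\delta/9}$. In that case
$$P_{[m]}\preceq(1+n^{-\delta/10})\sum_\alpha P_\alpha\preceq(1+n^{-\delta/10})\sum_{1\le|T|\le Q}\widetilde W(T)P_T .$$
The singletons in the last sum have total expectation $mH_1$. By (9), the other terms contribute at most $O(\eta m/m_1)I$. On the exceptional event we use $P_{[m]}\preceq I$ and $n^{-4}\le\eta m/m_1$. This proves Proposition 1, and with it Theorem 1. □

## 9 PROOF OF THEOREM 2

Here $\mu=\mathcal N(0,I_n)$.

### 9.1 Part (a)

Put $r=n^{-9}$ and $h=n^{-13}$, and let
$$\mathcal V=\{\pm e_i\}\cup\{\pm(e_i+e_j)/\sqrt2:\ i<j\}.$$
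For each $v\in\mathcal V$, the dataset contains $rv$ with target $-1$ and $r\sqrt{1+h}\,v$ with target $+1$. Thus $N=2n(n+1)$, and on the data
$$f^*(x)=\frac4{r^2h}\Big(\frac{\|x\|^2}2-a_*\Big),\qquad a_*=\frac{r^2(2+h)}4 .$$

**Orthogonal features.** For the first two blocks $b=1,2$, define
$$a_b=\sum_{i\in b}R_i^{-2},\qquad g_b(x)=\sum_{i\in b}R_i^{-2}\cos(w_i^\top x).$$
With probability $1-O(1/n)$, all these $R_i^2$ lie in $[n/2,2n]$ and $|a_1-a_2|\ge n^{-3}$. For the second condition, fix all lengths but $R_1$. When $R_1^2\le2n$, failure confines $R_1^2$ to an interval of length at most $8/n$, and the $\chi^2_n$ density is at most one.

Work on this event. Each block is an orthonormal basis, so Taylor's theorem gives, on the data,
$$g_b(x)=a_b-\|x\|^2/2+O(nr^4).$$
Since $a_1,a_2,a_*\in[0,2]$, there are $\theta_1,\theta_2$ with $|\theta_b|\le2n^3$ such that $\theta_1+\theta_2=1$ and $\theta_1a_1+\theta_2a_2=a_*$. Then
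$$-\frac4{r^2h}(\theta_1g_1+\theta_2g_2)=f^*+O(n^4r^2/h)=f^*+O(1/n).$$
This function uses $2n$ cosines, with coefficients $O(n^{33})$. In the normalization of (1), its penalty is $O(\lambda\cdot m\cdot n\cdot n^{66})=O(1/n)$. Off the event, the choice $\beta=0$ gives $\mathcal L_\lambda\le1$. Hence $\mathbb E\mathcal L^{\rm ort}_{m,\lambda}=O(1/n)$.

**Independent features.** Traceless symmetric matrices form a space of dimension $n(n+1)/2-1\ge M$. So for each $i$ there is a traceless symmetric $E_i$, depending only on the other frequencies, with $\|E_i\|_F=1$ and $w_j^\top E_iw_j=0$ for all $j\ne i$.

The inequality of Carbery & Wright (2001) states that a nonzero quadratic polynomial $p$ of a Gaussian vector satisfies $\mathbb P[|p|\le\varepsilon\|p\|_2]=O(\sqrt\varepsilon)$. Conditionally on $E_i$, the polynomial $w_i^\top E_iw_i$ has $L^2$ norm $\sqrt2$. By a union bound, with probability $1-O(1/n)$,
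$$|w_i^\top E_iw_i|\ge n^{-6}\quad\text{and}\quad\|w_i\|\le n\qquad\text{for all }i .$$

Work on this event. The dataset is symmetric and the target is even, so deleting the sine terms cannot increase the error. It suffices to consider
$$g(x)=\beta_0+\sum_{i=1}^M\beta_i\cos(w_i^\top x)$$
with mean squared error at most one. Such a function satisfies $|g|\le1+\sqrt N\le3n$ on the data.

Let $S=\sum_{i\geq 1}\beta_iw_iw_i^\top$, let $S_0$ be its traceless part, and put $L=\sum_{i\ge1}|\beta_i|$. Pairing $S_0$ with $E_i$ gives $|\beta_i|\le n^6\|S_0\|_F$.

Let $\kappa$ be the difference between the largest and smallest values of $v^\top Sv$ on $\mathcal V$. Each entry of $S_0$ is the difference between one such value and an average of such values. So $\|S_0\|_F\le n\kappa$, and therefore $L\le n^9\kappa$.

On the inner sphere, $g(rv)$ equals a constant minus $\frac12r^2v^\top Sv$, up to an error of at most $Lr^4n^4/24$. Comparing the extreme values of $v^\top Sv$ gives
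$$6n\ge r^2L\Big(\frac{n^{-9}}2-\frac{r^2n^4}{12}\Big)\ge\frac{r^2L}{4n^9},$$
so $r^2L\le24n^{10}$. The derivative of $s\mapsto\cos(a\sqrt s)$ is at most $a^2/2$ in absolute value. Hence, for every $v\in\mathcal V$,
$$|g(r\sqrt{1+h}\,v)-g(rv)|\le\tfrac12Ln^2r^2h\le12/n .$$
The targets at these two points differ by $2$. Their average squared error is therefore at least $(1-6/n)^2$, which proves (a).

### 9.2 Part (b)

Take $N=\lfloor m/8\rfloor$, $\lambda=1/(16N)$ and $x_j=j\rho e_1$. For $i\ne i'$, the vectors $w_i\pm w_{i'}$ have densities, also within an orthogonal block. By the Riemann–Lebesgue lemma, each off-diagonal entry of the orthogonal matrix $\widehat{\mathbf K}$ has second moment tending to $1/(2m)$ as $\rho\to\infty$. For large $\rho$,
$$\mathbb E\|\widehat{\mathbf K}-I\|_F^2\le N^2/(2m)\le N/16 .$$
The expected number of eigenvalues below $1/2$ is then at most $N/4$. Since $\lambda N=1/16$,
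$$\operatorname{tr}\mathbf B^{\rm ort}_m\le N/4+N/9<3N/8 .$$

For $M\le m/100\le N/8$, the independent kernel matrix has rank at most $N/4$, so $\operatorname{tr}\mathbf B^{\rm iid}_M\ge3N/4$. Some diagonal entry of $\mathbf B^{\rm iid}_M$ is therefore at least twice the corresponding entry of $\mathbf B^{\rm ort}_m$. The associated coordinate vector is the required target. □
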